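# A SHORT PROOF OF CONVERGENCE FOR AGNOSTIC FEDERATED LEARNING WITH COMMUNICATION COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The `ADI` method of Parfenov et al. (2026) learns client weights together with the model while uploading only compressed gradient information. For convex losses, its main theorem bounds the expected gap by $V/(2\gamma K)$ after $K$ iterations. We give a short, self-contained proof. The optimistic update contributes a negative multiple of the squared path length of the iterates, and the same quantity bounds the total compression noise. One scalar recursion suffices, and no Lyapunov weights have to be chosen. We recover the original constants, after correcting an index in the printed average, and allow a larger stepsize.

## 1 INTRODUCTION

When $M$ clients hold different data, a model with small average loss may still serve some of them poorly. The agnostic formulation lets an adversary choose the weights of the local losses $f_i$:

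$$\min_{\theta\in\mathbb R^d}\max_{\pi\in\Lambda}\ \sum_{i=1}^M\pi_if_i(\theta),\qquad \Lambda=\Big\{\pi\in\Delta^{M-1}:\ \pi_i\le \tfrac aM\ \text{for all } i\Big\}. \tag{1}$$

Here $\Delta^{M-1}$ is the probability simplex and $a\in[1,M]$. Uploading gradients is expensive, so the clients compress their messages.

**Definition 1.** *A random map $\mathcal Q:\mathbb R^d\to\mathbb R^d$ is an unbiased compressor with parameter $\omega\ge1$ if, for every $x$,*

$$\mathbb E\,\mathcal Q(x)=x,\qquad \mathbb E\|\mathcal Q(x)\|^2\le\omega\|x\|^2. \tag{2}$$

Parfenov et al. (2026) showed that (1) can be solved at rate $\mathcal O(1/K)$ with such messages. Their proof uses six lemmas. It follows the local and the aggregated memory errors through coupled recursions, and then solves a system of four inequalities to combine them. This leads us to ask:

*Can the guarantee be obtained by directly comparing the compression noise with the movement of the iterates?*

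## 2 OUR CONTRIBUTION

- We prove the main theorem of Parfenov et al. (2026) by such a comparison (Corollary 1). The recursion for the aggregated memory, the auxiliary sequence for exchanging maximum and expectation, and the system of inequalities are all removed.
- The argument gives a stronger statement (Theorem 1). The constant is no larger, and the admissible stepsize does not shrink with $M$.
- The printed theorem averages $z^1,\dots,z^K$, while its proof estimates $z^2,\dots,z^{K+1}$. We use the latter range and show that the correction is necessary (Remark 1).

## 3 RELATED WORKS

The closest work is Parfenov et al. (2026), to whom the algorithm and the theorem are due. We know of no other proof of their theorem. Their lemmas and equations are numbered here as in the conference submission.

### 3.1 Weighting methods

`FedAvg` (McMahan et al., 2017) fixes the weights in advance, and Mohri et al. (2019) proposed choosing them adversarially. Bai et al. (2026) recently studied compression for non-convex agnostic problems, with a different algorithm and a stationarity criterion. Like them, we use the classical $\ell_1/\ell_\infty$ geometry of the simplex (Nemirovski, 2004) to avoid factors of $M$.

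### 3.2 Methods for saddle point problems

Optimistic updates go back to Popov (1980). The telescoping quantity in Step 1 of our proof is that of Malitsky & Tam (2020) and, in Bregman form, Kotsalis et al. (2022). It also appears in Parfenov et al. (2026). Mokhtari et al. (2020) view optimism as a perturbed proximal point method. Cancelling variation terms against a negative path length is an idea of Rakhlin & Sridharan (2013) and Syrgkanis et al. (2015). Step 2 is an elementary Euclidean substitute for the auxiliary sequence of Nemirovski et al. (2009) and Alacaoglu & Malitsky (2022). Tran-Dinh & Nguyen-Trung (2026) give residual bounds for related variance-reduced methods.

### 3.3 Compression methods

Compressing the difference between a gradient and a learned memory originates in `DIANA` (Mishchenko et al., 2024). Our only recursion, (9), is the usual contraction of that memory and corresponds to Lemma 4 of Parfenov et al. (2026). We prove it in full. For variational inequalities, `MASHA` (Beznosikov et al., 2022) also compresses differences, but it occasionally sends uncompressed vectors.

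## 4 SETUP

We keep the assumptions of the original theorem.

**Assumption 1.** *Every $f_i$ is $\tilde L$-Lipschitz.*

**Assumption 2.** *Every $f_i$ is differentiable, with an $L$-Lipschitz gradient.*

**Assumption 3.** *Every $f_i$ is convex.*

As in the original analysis, each call of $\mathcal Q$ uses fresh randomness, independent across nodes. For $z=(\theta,\pi)\in\mathcal Z=\mathbb R^d\times\Lambda$, put

$$\tilde f_i(z)=\pi_i\nabla f_i(\theta),\qquad F(z)=\Big(\sum_{i=1}^M\tilde f_i(z),\ -\big(f_i(\theta)\big)_{i=1}^M\Big).$$

**Definition 2.** *For a fixed nonempty compact set $\mathcal D\subset\mathcal Z$, let* $\mathbf{Gap}(y)=\max_{z\in\mathcal D}\langle F(z),y-z\rangle$.

The norm on $\mathbb R^d$ is Euclidean. On pairs we use the mutually dual norms

$$\|(\theta,\pi)\|^2=\|\theta\|^2+\|\pi\|_1^2,\qquad \|(g,p)\|_*^2=\|g\|^2+\|p\|_\infty^2 .$$

## 5 ALGORITHM AND THEORETICAL ANALYSIS

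### 5.1 Description of the algorithm

We state `ADI` with the parameters of the theorem: extrapolation $\alpha=1$, memory rate $\beta=1/\omega$, and a common stepsize $\gamma>0$.

**Algorithm 1 (`ADI`).** The input is $z^0\in\mathcal Z$ and memories $h_i^0\in\mathbb R^d$. In round $k\ge0$, node $i$ computes

$$\Delta_i^k=\tilde f_i(z^k)-h_i^k,\qquad \hat\Delta_i^k=\mathcal Q(\Delta_i^k),\qquad h_i^{k+1}=h_i^k+\beta\hat\Delta_i^k, \tag{3}$$

and uploads $\hat\Delta_i^k$ and $f_i(\theta^k)$. The server forms

$$g^k=\sum_{i=1}^M\big(h_i^k+\hat\Delta_i^k\big),\qquad p^k=\big(f_i(\theta^k)\big)_{i=1}^M,\qquad G^k=(g^k,-p^k). \tag{4}$$

For $k\ge1$ it sets

$$\theta^{k+1}=\theta^k-\gamma(2g^k-g^{k-1}),\qquad \pi^{k+1}=\arg\min_{\pi\in\Lambda}\big\{-\gamma\langle 2p^k-p^{k-1},\pi\rangle+D_{KL}(\pi,\pi^k)\big\}. \tag{5}$$

Parfenov et al. write $F(z^k)$ for our $G^k$ and $\overline F$ for our $F$. Their pseudocode leaves the passage from index $0$ to index $1$ implicit. Their proof uses (3) and (4) at $k=0$, and it uses $\theta^1=\theta^0$ when summing their inequality (27). We adopt this reading in Corollary 1. Theorem 1 allows any square-integrable $z^1\in\mathcal Z$ chosen before round $1$.

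### 5.2 Convergence guarantees in exact local gradient setting

Write

$$\overline z_K=\frac1K\sum_{k=1}^Kz^{k+1},\qquad w^k=\sum_{i=1}^M\mathbb E\|\Delta_i^k\|^2,\qquad L_F^2=L^2+2\tilde L^2,\qquad \ell^2=\frac aML^2+\tilde L^2 .$$

The simplification comes from the identity

$$G^k=F(z^k)+(e^k,0),\qquad e^k=\sum_{i=1}^M\big(\hat\Delta_i^k-\Delta_i^k\big), \tag{6}$$

which follows from (3) and (4). The memories cancel from the conditional mean of $G^k$. They affect only its variance, and the variance is controlled by the local errors $w^k$. So there is no need to know how well the aggregated memory tracks the aggregated gradient.

Lemma 1 (Section C) records the regularity of $F$, and Lemma 2 bounds the total variance by the squared path length. Section D combines them into the following result.

**Theorem 1.** *Under Assumptions 1, 2, 3, let*

$$\gamma\le\gamma_*=\big(8L_F^2+72\,\omega^2(\omega-1)\ell^2\big)^{-1/2}.$$

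*Then, for every $K\ge1$, Algorithm 1 satisfies*

$$\mathbb E\,\mathbf{Gap}(\overline z_K)\le\frac{V_*}{2\gamma K},$$

*where*

$$\begin{aligned}V_*={}&\mathbb E\max_{z\in\mathcal D}\Big\{2D_{KL}(\pi,\pi^1)+2\|\theta-\theta^1\|^2+2\gamma\langle G^1-G^0,z-z^1\rangle\Big\}\\&+2\gamma^2\,\mathbb E\|G^1-G^0\|_*^2+18\gamma^2\omega(\omega-1)w^1 .\end{aligned}$$

Comparing constants gives the original theorem.

**Corollary 1** (Theorem 1 of Parfenov et al., 2026, with the average corrected). *Under Assumptions 1, 2, 3, let $\theta^1=\theta^0$ and*

$$\gamma\le\gamma_0=\min\left\{\frac1{2\tilde L}\sqrt{\frac1{96\omega^3+14M\omega^2}},\ \sqrt{\frac12\cdot\frac1{4M\tilde L^2+576\frac{a\omega^3}ML^2+28\omega^2L^2}}\right\}.$$

*Then $\mathbb E\,\mathbf{Gap}(\overline z_K)\le V/(2\gamma K)$ for every $K\ge1$. Here, with $v^k=\mathbb E\|\sum_i\Delta_i^k\|^2$,*

$$\begin{aligned}V={}&\mathbb E\max_{z\in\mathcal D}\Big\{4D_{KL}(\pi,\pi^1)+2\|\theta-\theta^1\|^2+2\gamma\langle G^1-G^0,z-z^1\rangle\Big\}\\&+32\gamma^2\omega^2(w^0+w^1)+7\gamma^2\omega(v^0+v^1).\end{aligned}$$

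The same bound holds if round $0$ takes the plain step $\theta^1=\theta^0-\gamma g^0$ (Remark 2 in Section D).

**Remark 1 (the averaging range).** The original statement prints the average $y_K=\frac1K\sum_{k=1}^Kz^k$, although its key estimate (21) sums over $z^{k+1}$. For $y_K$ the bound is false.

Take $M=a=2$, $f_1\equiv C>0$, $f_2\equiv0$ and $L=\tilde L=1$. Let $h_i^0=0$, $z^1=z^0=(0,(\frac12,\frac12))$ and $\mathcal D=\{0\}\times\Lambda$. Then $V=4\log2$ and $\mathbf{Gap}(\theta,\pi)=C(1-\pi_1)$. The term $z^1$ alone forces $\mathbf{Gap}(y_K)\ge C/(2K)$, which exceeds $V/(2\gamma K)$ for large $C$.

Only the contribution of $z^1$ is missing. Since $\mathbf{Gap}$ is convex, Corollary 1 gives, for $K\ge2$,

$$\mathbb E\,\mathbf{Gap}(y_K)\le \frac{V}{2\gamma K}+\frac{\mathbb E\,\mathbf{Gap}(z^1)}K .$$

Substituting $\gamma=\gamma_*$ in Theorem 1 gives the iteration complexity.

**Corollary 2.** *With $\gamma=\gamma_*$, Algorithm 1 reaches $\mathbb E\,\mathbf{Gap}(\overline z_K)\le\varepsilon$ within*

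$$\mathcal O\left(\frac{V_*}\varepsilon\left[\tilde L\omega^{3/2}+L\left(\sqrt{\frac{a\omega^3}M}+1\right)\right]\right)$$

*iterations.*

With $\gamma_0$, the bracket has the additional terms $\tilde LM^{1/2}\omega$ and $L\omega$.

## 6 DISCUSSION

The convergence of `ADI` rests on one balance. Optimism supplies a negative term equal to half the squared path length. The variation of the operator and the compression noise together use at most the fraction $\gamma^2/\gamma_*^2$ of it. The individual tools are classical. Our contribution is to arrange them around (6), so that the aggregated memory drops out. We do not treat the stochastic-oracle or non-convex results of Parfenov et al. (2026), and we do not claim that the factor $\omega^{3/2}$ is optimal.

## A ADDITIONAL COMPARISON WITH PRIOR WORKS

Table 1: How the two proofs handle each task.

| Task | Parfenov et al. (2026) | This work |
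|---|---|---|
| Descent inequality | Separate expansions in $\theta$ and $\pi$ (Lemma 3), and a separate terminal estimate | One three-point inequality and one lower bound |
| Increments $G^k-G^{k-1}$ | Expressed through both memory errors (Lemma 6) | Read off from (6) |
| Memory | Two coupled recursions (Lemmas 4, 5) | One recursion |
| Maximum inside the expectation | Auxiliary sequence (Lemma 2) | One use of Young's inequality |
| Conclusion | Four inequalities in $H,N,c_1,c_2,\beta,\gamma$ | The sign of one coefficient |

## B GENERAL INEQUALITIES AND NOTATION

For any norm, $c>0$ and $t\in(0,1)$,

$$2|\langle u,y\rangle|\le c\|u\|_*^2+c^{-1}\|y\|^2, \tag{Fen}$$

$$\|x+y\|^2\le\frac{\|x\|^2}{1-t}+\frac{\|y\|^2}t. \tag{CS}$$

Let $B$ be the Bregman divergence of $\psi(z)=\|\theta\|^2+2\sum_i\pi_i\log\pi_i$ on $\mathcal Z$. By Pinsker's inequality,

$$B(z,z')=\|\theta-\theta'\|^2+2D_{KL}(\pi,\pi')\ge\|z-z'\|^2. \tag{Pi}$$

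If $y^+$ minimizes $\langle u,\cdot\rangle+B(\cdot,y)$ over $\mathcal Z$, the three-point inequality (Chen & Teboulle, 1993) states that

$$\langle u,y^+-z\rangle\le B(z,y)-B(z,y^+)-B(y^+,y)\qquad\text{for all }z\in\mathcal Z. \tag{3P}$$

This is the optimality condition $\langle u+\nabla\psi(y^+)-\nabla\psi(y),z-y^+\rangle\ge0$ written in terms of $B$. The update (5) preserves the support of $\pi^1$, and gradients of $\psi$ are taken on that support. For comparators with $B(z,z^1)=\infty$, the bound (10) below is trivial.

We write $\mathbb E_k$ for expectation given everything before the compression in round $k$. This history determines $z^k$ and $\Delta_i^k$, and $\mathbb E_ke^k=0$. Hence the errors are orthogonal: $\mathbb E\langle e^j,e^k\rangle=0$ for $j\ne k$. All iterates are square-integrable, by (2) and induction. The messages of round $K+1$ are used only in the analysis.

The two quantities to be compared are the squared path length and the total noise:

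$$S=\sum_{k=1}^K\mathbb E\|z^{k+1}-z^k\|^2,\qquad X=\sum_{k=1}^{K+1}\mathbb E\|e^k\|^2 .$$

## C AUXILIARY LEMMAS

**Lemma 1.** *For all $z,z'\in\mathcal Z$, we have $\langle F(z)-F(z'),z-z'\rangle\ge0$ and*

$$\|F(z)-F(z')\|_*^2\le L_F^2\|z-z'\|^2,\qquad \sum_{i=1}^M\|\tilde f_i(z)-\tilde f_i(z')\|^2\le\ell^2\|z-z'\|^2. \tag{7}$$

*Proof.* Convexity gives $\langle F(z),z-z'\rangle\ge\sum_i\big(\pi_i'f_i(\theta)-\pi_if_i(\theta')\big)$. Adding the same inequality with $z$ and $z'$ exchanged proves monotonicity.

Put $r=\|\theta-\theta'\|$ and $s=\|\pi-\pi'\|_1$. Since $\|\nabla f_i\|\le\tilde L$,

$$\|\tilde f_i(z)-\tilde f_i(z')\|\le Lr\,\pi_i+\tilde L|\pi_i-\pi_i'| .$$

As a vector indexed by $i$, the right side has $\ell_1$-norm $Lr+\tilde Ls$. Its $\ell_2$-norm is at most $L\sqrt{a/M}\,r+\tilde Ls$, because $\sum_i\pi_i^2\le a/M$. Also $\max_i|f_i(\theta)-f_i(\theta')|\le\tilde Lr$. Both bounds in (7) now follow by Cauchy–Schwarz. □

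**Lemma 2.** *The total noise satisfies* $X\le(\omega-1)\big(2\omega w^1+4\omega^2\ell^2S\big)$.

*Proof.* The summands of $e^k$ are conditionally independent and centered, so (2) gives

$$\mathbb E\|e^k\|^2\le(\omega-1)w^k. \tag{8}$$

By (3),

$$\Delta_i^{k+1}=\big(\Delta_i^k-\beta\hat\Delta_i^k\big)+\big(\tilde f_i(z^{k+1})-\tilde f_i(z^k)\big).$$

Put $t=1/(2\omega)$. The first bracket contracts:

$$\mathbb E_k\|\Delta_i^k-\beta\hat\Delta_i^k\|^2\le(1-2\beta+\beta^2\omega)\|\Delta_i^k\|^2=(1-2t)\|\Delta_i^k\|^2\le(1-t)^2\|\Delta_i^k\|^2 .$$

Hence (CS) and (7) yield

$$w^{k+1}\le(1-t)w^k+\frac{\ell^2}t\,\mathbb E\|z^{k+1}-z^k\|^2. \tag{9}$$

Summing over $k=1,\dots,K$ gives $t\sum_{k=1}^{K+1}w^k\le w^1+\ell^2S/t$. Now apply (8). □

## D MISSING PROOFS

**Proof of Theorem 1.**

*Step 1: a bound along every trajectory.* Put $\delta^k=G^k-G^{k-1}$ and

$$\Phi_k(z)=B(z,z^k)+2\gamma\langle\delta^k,z-z^k\rangle\ \ge\ \tfrac12\|z-z^k\|^2-2\gamma^2\|\delta^k\|_*^2 .$$

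The lower bound follows from (Pi) and (Fen).

By (5), $z^{k+1}$ minimizes $2\gamma\langle G^k+\delta^k,\cdot\rangle+B(\cdot,z^k)$ over $\mathcal Z$. After substituting $G^k=G^{k+1}-\delta^{k+1}$, inequality (3P) reads

$$2\gamma\langle G^{k+1},z^{k+1}-z\rangle\le\Phi_k(z)-\Phi_{k+1}(z)-\Phi_k(z^{k+1}).$$

Sum over $k=1,\dots,K$, and apply the lower bound to $\Phi_{K+1}(z)$ and to each $\Phi_k(z^{k+1})$:

$$2\gamma\sum_{k=2}^{K+1}\langle G^k,z^k-z\rangle\le\Phi_1(z)+2\gamma^2\sum_{k=1}^{K+1}\|\delta^k\|_*^2-\frac12\sum_{k=1}^K\|z^{k+1}-z^k\|^2. \tag{10}$$

*Step 2: passing to the gap.* In this step, sums run over $k=2,\dots,K+1$. Monotonicity, (6) and (Fen) give, for every $z\in\mathcal D$,

$$\begin{aligned}2\gamma K\langle F(z),\overline z_K-z\rangle&\le2\gamma\sum\langle F(z^k),z^k-z\rangle\\&=2\gamma\sum\langle G^k,z^k-z\rangle+2\gamma\Big\langle\sum e^k,\theta-\theta^1\Big\rangle+2\gamma\sum\langle e^k,\theta^1-\theta^k\rangle\\&\le2\gamma\sum\langle G^k,z^k-z\rangle+\|\theta-\theta^1\|^2+\gamma^2\Big\|\sum e^k\Big\|^2+2\gamma\sum\langle e^k,\theta^1-\theta^k\rangle .\end{aligned}$$

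The last two terms do not depend on $z$. The first of them has expectation at most $\gamma^2X$, by orthogonality. The second has expectation zero, since $\mathbb E_ke^k=0$. Insert (10), maximize over $z\in\mathcal D$, and then take expectations:

$$2\gamma K\,\mathbb E\,\mathbf{Gap}(\overline z_K)\le\mathbb E\max_{z\in\mathcal D}\big\{\Phi_1(z)+\|\theta-\theta^1\|^2\big\}+2\gamma^2\sum_{k=1}^{K+1}\mathbb E\|\delta^k\|_*^2+\gamma^2X-\frac S2. \tag{11}$$

*Step 3: cancelling the path length.* By (6), $\delta^k=F(z^k)-F(z^{k-1})+(e^k-e^{k-1},0)$. So (7) and orthogonality give

$$\sum_{k=2}^{K+1}\mathbb E\|\delta^k\|_*^2\le2L_F^2S+2\sum_{k=2}^{K+1}\mathbb E\|e^k-e^{k-1}\|^2\le2L_F^2S+4X .$$

The total coefficient of $X$ in (11) is therefore $9\gamma^2$. Bound $X$ by Lemma 2. The terms without $S$ then add up to $V_*$, and

$$2\gamma K\,\mathbb E\,\mathbf{Gap}(\overline z_K)\le V_*+\Big(4\gamma^2L_F^2+36\gamma^2\omega^2(\omega-1)\ell^2-\frac12\Big)S=V_*-\frac12\Big(1-\frac{\gamma^2}{\gamma_*^2}\Big)S. \tag{12}$$

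For $\gamma\le\gamma_*$, the right side is at most $V_*$. □

**Proof of Corollary 1.** It suffices to check that $\gamma_0\le\gamma_*$ and $V_*\le V$. The number $\gamma_0^{-2}$ is a maximum of two terms, so it is at least their mean:

$$\gamma_0^{-2}\ge192\omega^3\tilde L^2+576\tfrac{a\omega^3}ML^2+28L^2\ge2\Big(88\omega^3\tilde L^2+72\tfrac{a\omega^3}ML^2+8L^2\Big)\ge2\gamma_*^{-2}. \tag{13}$$

Next, (3) and (4) give $g^1-g^0=\sum_i\hat\Delta_i^1-(1-\beta)\sum_i\hat\Delta_i^0$. By (8), $\mathbb E\|\sum_i\hat\Delta_i^k\|^2=v^k+\mathbb E\|e^k\|^2\le v^k+\omega w^k$. Hence

$$\mathbb E\|g^1-g^0\|^2\le2\sum_{k=0}^1\big(v^k+\omega w^k\big). \tag{14}$$

Since $p^1=p^0$, the last two terms of $V_*$ are at most $\gamma^2\sum_{k=0}^1(22\omega^2w^k+4v^k)$. Together with $D_{KL}\ge0$, this gives $V_*\le V$. □

**Remark 2 (a plain step in round 0).** Suppose instead that $\theta^1=\theta^0-\gamma g^0$. The only new term in $V_*$ is $2\gamma^2\mathbb E\|p^1-p^0\|_\infty^2$. We have $\theta^1-\theta^0=(\theta^2-\theta^1)+2\gamma(g^1-g^0)$, and $\gamma\le\gamma_0$ implies $\gamma^2\tilde L^2\le1/384$. So the new term is at most

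$$2\gamma^2\tilde L^2\,\mathbb E\|\theta^1-\theta^0\|^2\le\frac S{96}+\frac{\gamma^2}{24}\,\mathbb E\|g^1-g^0\|^2 .$$

By (13), the right side of (12) is at most $V_*-S/4$, which absorbs the first summand. By (14), the second raises the constants $22$ and $4$ to less than $23$ and $5$. These are still below $32$ and $7$, so Corollary 1 holds with the same $V$.
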